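\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\re}{\operatorname{Re}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Sharp Rates and a Second Bias in the Omnibus Embedding\\ of Many Heterogeneous Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The omnibus embedding represents every vertex in every layer of a multiplex network by a point of one Euclidean space. For $m$ heterogeneous graphs on $n$ vertices, Draves and Sussman (2020) computed a bias of these points and bounded the remaining error, uniformly over the points, by a multiple of $m^{3/2}n^{-1/2}\log nm$. We determine the worst-case order of this error. Under their model, and for $m\le cn$, it is
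\[
m^{1/4}\sqrt{\frac{\log n}{n}}+\frac{m^{5/4}}{n},
\]
and a two-block model attains both terms. The worst-case error tends to zero if and only if $m=o(n^{4/5})$. The second term is a further bias, created by the edge noise. We compute this bias and show that accounting for it removes the second term up to an explicit spectral threshold. In a family of degree-corrected block models we prove that the embedding has a phase transition at that threshold. Our upper bounds also cover noncommuting and indefinite weighting matrices.
\end{abstract}

\section{Introduction}

A multiplex network records several kinds of interaction, or one kind at several times, among a fixed set of vertices. Spectral methods for such data are usually studied under the random dot product graph (Young and Scheinerman, 2007) or one of its multilayer versions (Jones and Rubin-Delanchy, 2020; Arroyo et al., 2021). The omnibus embedding of Levin et al.\ (2017) is attractive among these methods because it returns a point for each vertex in each layer and needs no alignment step. In practice the number of layers $m$ can be comparable to the number of vertices $n$. One connectome study in that paper has $m=114$ and $n=172$.

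The existing theory does not reach this regime. For identically distributed layers, Levin et al.\ (2017, Lemma 1) bound the largest row error by a multiple of $m^{1/2}n^{-1/2}\log nm$. Pantazis et al.\ (2022) extend that rate to correlated layers, and Qi et al.\ (2025) use it for graph matching. For heterogeneous layers, Draves and Sussman (2020) introduced the Eigen-Scaling Random Dot Product Graph (ESRDPG). Their main theorem gives an explicit bias and a residual bound of order $m^{3/2}n^{-1/2}\log nm$, which tends to zero only if $m=o(n^{1/3})$. We know of no published improvement of this bound and of no lower bound.

We give matching upper and lower bounds for their residual. The leading dependence on $m$ is $m^{1/4}$, and the bias formula remains accurate for all $m=o(n^{4/5})$. Beyond that point it can fail, because it omits a bias caused by the variance of the edges. We compute the missing term. The corrected formula holds even when $m$ is proportional to $n$ and the noise in the omnibus matrix is comparable to its weakest signal eigenvalue. It also holds for weighting matrices that are not diagonal, an extension raised by Draves and Sussman in their discussion.

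Several of our ingredients have precedents. Lei and Lin (2023) and Xie (2024) study the diagonal bias in a sum of squared adjacency matrices, and Zhang, Cai and Wu (2022) study its analogue in PCA. We show that the omnibus embedding inherits such a bias, although the omnibus matrix is linear in the data. Liu, Wang and Wang (2026) describe a related eigenvector bias for noise with independent entries, whereas each edge appears in $2m-1$ blocks of the omnibus matrix. Our determinant equation and phase transition are of the kind found for finite-rank perturbations by Baik, Ben Arous and P\'ech\'e (2005) and Benaych-Georges and Nadakuditi (2011). The proofs reduce the omnibus matrix to a quadratic eigenvalue problem (Tisseur and Meerbergen, 2001). A reduction of this type was used for supra-adjacency matrices by de Arruda et al.\ (2018).

Section~\ref{sec:back} defines the embedding and the model. Section~\ref{sec:main} states the upper bounds, the lower bound and the phase transition. Section~\ref{sec:stat} treats community detection, and Section~\ref{sec:disc} lists what remains open. All proofs are in the appendices.

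\section{Background \& the Model}\label{sec:back}

\subsection{Omnibus Embedding}

\begin{definition}[Levin et al., 2017]
The omnibus matrix of the $n\times n$ adjacency matrices $A^{(1)},\dots,A^{(m)}$ is the matrix $\tilde A\in\R^{nm\times nm}$ with $(g,g')$ block $(A^{(g)}+A^{(g')})/2$. Let the diagonal matrix $S_{\tilde A}$ hold its $d$ largest eigenvalues, and let $U_{\tilde A}$ hold corresponding orthonormal eigenvectors. When these eigenvalues are positive, the \emph{omnibus embedding} is $\hat L=U_{\tilde A}S_{\tilde A}^{1/2}$. Its $g$-th block of $n$ rows is denoted $\hat X^{(g)}$.
\end{definition}

The difficult case is a feature that appears in few layers.

\begin{example}\label{ex:sbm}
Assign each vertex to one of two communities by a fair coin. In the first $k$ layers, edges have probability $3/4$ within communities and $1/4$ between them. The other $m-k$ layers are Erd\H{o}s--R\'enyi graphs with edge probability $1/2$. For $k=1$ this is a single anomalous network in a large sample.
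\end{example}

\subsection{Weighted Random Dot Product Graph}

\begin{definition}\label{def:model}
Let $X_1,\dots,X_n$ be i.i.d.\ from a distribution $F$ whose support $\mathcal X$ lies in the unit ball of $\R^d$, with $\Delta=\E[X_1X_1^\top]$ invertible. Let $X\in\R^{n\times d}$ have rows $X_i^\top$. Let $C^{(1)},\dots,C^{(m)}$ be symmetric matrices with $x^\top C^{(g)}y\in[0,1]$ for $x,y\in\mathcal X$, and assume
\[
\bar C=\frac1m\sum_g C^{(g)}\succeq0,\qquad C_m=\frac1m\sum_g (C^{(g)})^2\succ0 .
\]
Given $X$, the matrices $A^{(g)}$ are symmetric with zero diagonal, and the entries $A^{(g)}_{ij}$, for $i<j$ and $g\in[m]$, are independent Bernoulli variables with means $X_i^\top C^{(g)}X_j$.
\end{definition}

We work under this model throughout. The ESRDPG is the case in which $\Delta$ and all the $C^{(g)}$ are diagonal with nonnegative entries. In that case put
\[
S^{(g)}=\tfrac12\big(C^{(g)}C_m^{-1/4}+C_m^{1/4}\big),
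\]
and let $L$ and $L_S$ have blocks $X\sqrt{C^{(g)}}$ and $XS^{(g)}$. Theorem 1 of Draves and Sussman (2020) states that, with high probability and for some orthogonal $W$,
\begin{equation}\label{eq:DS}
\hat LW-L=(L_S-L)+R,\qquad \|R\|_{2,\infty}\lesssim m^{3/2}\,\frac{\log nm}{\sqrt n}.
\end{equation}

\begin{remark}[Model Assumptions]
The distribution $F$ is fixed, while $m$ and the weights may vary with $n$. The weights are automatically bounded, since $\|\Delta^{1/2}C^{(g)}\Delta^{1/2}\|_F^2=\E(X_1^\top C^{(g)}X_2)^2\le1$. Fix $\eta\in(0,1]$. We call an ESRDPG \emph{$k$-active} if, for each $j\in[d]$, at least $k$ layers have $C^{(g)}_{jj}\ge\eta$. The case $k=1$ is the assumption $\min_j\max_gC^{(g)}_{jj}>0$ of Draves and Sussman with its constant made explicit. The constant in \eqref{eq:DS} also depends on $\eta$, through their lower bound on the signal eigenvalues.
\end{remark}

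Table~\ref{tab:not} lists our conventions.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|p{0.7\textwidth}|}
\hline
Symbol & Definition\\ \hline
$\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{2,\infty}$ & Euclidean or operator norm, Frobenius norm, largest Euclidean row norm\\
$\epsilon$ & $\sqrt{\log(nm)/n}$, where $n\ge3$\\
w.h.p. & With probability at least $1-(nm)^{-2}$\\
$c$ & A sufficiently small positive constant depending only on $F$ and $\eta$\\
$\lesssim$, $\asymp$, $O(\cdot)$ & Bounds up to constants depending only on $F$ and $\eta$; for matrices, $O(\cdot)$ refers to the operator norm\\
$\avg$, $\bar A$ & The average over $g\in[m]$, and $\avg A^{(g)}$\\ \hline
\end{tabular}
\caption{Notation.}\label{tab:not}
\end{table}

\section{Theoretical Results}\label{sec:main}

\subsection{Main Results}

We first define the points around which the embedding concentrates. Set
\begin{gather*}
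\Omega=\avg\big[(C^{(g)}-\bar C)\Delta(C^{(g)}-\bar C)\big],\qquad B(t)=2t\bar C+\Omega,\\
v(x)=\avg\E\big[x^\top C^{(g)}X_1\,(1-x^\top C^{(g)}X_1)\big].
\end{gather*}
The matrix $\Omega$ measures how much the layers differ. The number $v(x)\in[0,1/4]$ is the average variance of an edge at a vertex with position $x$. In the next definition, $w=0$ ignores this variance and $w=v$ accounts for it. We write $w_{\max}=\max_{\mathcal X}w$.

\begin{definition}\label{def:center}
For $w\in\{0,v\}$ let
\[
G(t)=\E\left[\frac{X_1X_1^\top}{t^2-w(X_1)/n}\right].
\]
A \emph{root} is a number $t>\sqrt{w_{\max}/n}$ with $\det(I-B(t)G(t))=0$, counted with multiplicity $\dim\ker(I-B(t)G(t))$. Suppose there are $d$ roots $t_1\ge\dots\ge t_d$, and put $\tau_w=t_d$. Choose $b_j\in\ker(I-B(t_j)G(t_j))$ so that
\[
f_j(x)=\frac{x^\top b_j}{t_j^2-w(x)/n}\qquad\text{and}\qquad\mu_j=\E[X_1f_j(X_1)]
\]
satisfy, with expectations under $F$,
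\begin{equation}\label{eq:norm}
\E[f_jf_l]+\frac{\mu_j^\top\Omega\mu_l+\E[wf_jf_l]/n}{t_jt_l}=\mathbf 1\{j=l\}.
\end{equation}
Define $\psi_w^{(g)}:\mathcal X\to\R^d$ by
\[
\psi^{(g)}_w(x)_j=\frac1{\sqrt2}\Big(t_j^{1/2}f_j(x)+t_j^{-1/2}x^\top(C^{(g)}-\bar C)\mu_j\Big).
\]
Let $L_w\in\R^{nm\times d}$ have $\psi_w^{(g)}(X_i)^\top$ as row $n(g-1)+i$.
\end{definition}

Appendix~\ref{app:first} shows that there are at most $d$ roots and that \eqref{eq:norm} can be met. It determines $L_w$ up to an orthogonal transformation. The following lemma relates $L_w$ to $L_S$.

\begin{lemma}\label{lem:center}
(a) For $w=0$ there are $d$ roots, and each $\psi_0^{(g)}$ is linear.

(b) If $n\tau_0^2>v_{\max}$, then there are $d$ roots for $w=v$, and $\tau_v\ge\tau_0$.

(c) Under the ESRDPG, suppose that $w$ is constant on $\mathcal X$, and put $C_{m,w}=C_m+(w/n)\Delta^{-2}$. Then the roots are the diagonal entries of $\Delta(\bar C+C_{m,w}^{1/2})$. Up to an orthogonal transformation,
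\[
\psi_w^{(g)}(x)=\tfrac12\big(C^{(g)}C_{m,w}^{-1/4}+C_{m,w}^{1/4}\big)x .
\]
In particular, we may take $L_0=L_S$.
\end{lemma}

When $v$ is constant, the noise therefore adds a ridge to $C_m$. In general it makes the centering a rational function of the latent position. Our main theorem bounds the error around this centering.

\begin{theorem}\label{thm:main}
Suppose that there are $d$ roots for $w=v$, and that
\begin{equation}\label{eq:cond}
n\tau_v^2\ge v_{\max}+\eta,\qquad m\tau_v^2\ge\eta,\qquad \epsilon\le c .
\end{equation}
Then w.h.p.\ there is an orthogonal matrix $W$ such that
\[
\|\hat LW-L_v\|_{2,\infty}\lesssim\sqrt{\frac{\log nm}{n\tau_v}} .
\]
In particular, the error is $O(m^{1/4}\sqrt{\log(nm)/n})$.
\end{theorem}

The theorem needs no gaps between the roots and no bound on the condition number $t_1/t_d$, which can be of order $\sqrt m$. The next result gives the cost of ignoring the variance.

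\begin{theorem}\label{thm:lin}
Suppose that $m\tau_0^2\ge\eta$ and $\epsilon+1/(n\tau_0^2)\le c$. Then w.h.p.\ there is an orthogonal matrix $W$ such that
\[
\|\hat LW-L_0\|_{2,\infty}\lesssim\sqrt{\frac{\log nm}{n\tau_0}}+\frac1{n\tau_0^{5/2}} .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:center} and both theorems are proved in Appendix~\ref{app:first}.
\end{proof}

\begin{corollary}\label{cor:es}
In a $k$-active ESRDPG with $\epsilon+m/(kn)\le c$, the decomposition in \eqref{eq:DS} holds w.h.p.\ with
\[
\|R\|_{2,\infty}\lesssim\Big(\frac mk\Big)^{1/4}\left(\sqrt{\frac{\log nm}{n}}+\frac m{kn}\right).
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Take $k=1$. For $m\le\sqrt n$ the corollary improves \eqref{eq:DS} by the factor $m^{5/4}\sqrt{\log n}$. The restriction $m\le cn$ loses nothing relative to \eqref{eq:DS}. For larger $m$ that bound is at least of order $m$, while $\|L_S\|_{2,\infty}\lesssim m^{1/4}$ and $\|\hat L\|_{2,\infty}^4\le\max_h(\tilde A^2)_{hh}\le nm$ always hold. When $k\asymp m$, the corollary has no power of $m$ at all, whereas Draves and Sussman obtain $m^{1/2}$.

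\subsection{Theoretical Ramifications}

Example~\ref{ex:sbm} is the $k$-active ESRDPG with $F$ uniform on $(1/\sqrt2,\pm1/2)$, with $C^{(g)}=I$ for $g\le k$, and with $C^{(g)}=\diag(1,0)$ for $g>k$. It shows that the rates above are sharp.

\begin{theorem}\label{thm:low}
In Example~\ref{ex:sbm}, let $n\to\infty$, and let $k$ and $m$ be any sequences with $1\le k\le\min\{m/3,n\}$. With probability tending to one,
\[
\min_{W\text{ orthogonal}}\|\hat LW-L_S\|_{2,\infty}\gtrsim\Big(\frac mk\Big)^{1/4}\left(\sqrt{\frac{\log n}n}+\min\Big\{\frac m{kn},1\Big\}\right).
\]
If $m\le kn/\eta$, the first term is also a lower bound with $L_v$ in place of $L_S$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

By Corollary~\ref{cor:es} and Theorem~\ref{thm:low}, \emph{the residual in \eqref{eq:DS} tends to zero in probability for every $1$-active ESRDPG if and only if $m=o(n^{4/5})$.} In Example~\ref{ex:sbm} with $k=1$, the second bias dominates the random error as soon as $m\gg\sqrt{n\log n}$.

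The first condition in \eqref{eq:cond} marks a real change of behavior. Consider an ESRDPG with $d=2$ in which the law of $X_1=(\xi,\zeta)$ is invariant under $\zeta\mapsto-\zeta$. Let $C^{(1)}=I$, and let $C^{(g)}=\diag(1,0)$ for $g\ge2$. Define
\begin{gather*}
v_\infty(x)=x_1\E\xi-x_1^2\Delta_{11},\qquad v^*=\max_{\mathcal X}v_\infty,\\
h_p(y)=\E\left[\frac{\zeta^2}{(y-v_\infty(X_1))^p}\right]\quad(y>v^*),\qquad
\alpha_c=\Delta_{22}\lim_{y\downarrow v^*}h_1(y)\in(0,\infty].
\end{gather*}

\begin{theorem}\label{thm:phase}
In this model let $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$. For $\alpha<\alpha_c$, let $y_\alpha>v^*$ solve $\Delta_{22}h_1(y_\alpha)=\alpha$. Then, in probability,
\[
\frac{\|\hat X^{(1)}\|_F^2}{\|XS^{(1)}\|_F^2}\longrightarrow
\begin{cases}
\dfrac{h_1(y_\alpha)^2}{h_2(y_\alpha)\sqrt{\alpha y_\alpha}}\in(0,1),&\alpha<\alpha_c,\\[2ex]
0,&\alpha>\alpha_c.
\end{cases}
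\]
For each $\alpha<\alpha_c$, condition \eqref{eq:cond} holds for some $\eta>0$ and all large $n$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Below the threshold, the embedding of the anomalous layer is smaller than \eqref{eq:DS} suggests by an explicit factor. Above it, that embedding is of smaller order.

\begin{example}
Let $\xi$ have density $4-8x$ on $[0,1/2]$, and let $\zeta=\pm\xi/2$ with an independent fair sign. The first layer is then a degree-corrected block model. Here $v^*-v_\infty(x)\ge(1/2-x_1)\E\xi/2$, and the density vanishes linearly at $1/2$. Hence $\alpha_c<\infty$, and both phases occur.
\end{example}

\section{Statistical Consequences}\label{sec:stat}

When $F$ has finite support, vertices with the same latent position form a community. Communities can be estimated by clustering the rows of $\bar X=\avg\hat X^{(g)}$. Both biases are constant within a community, so Theorem~\ref{thm:main} controls the spread of each cluster.

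\begin{corollary}\label{cor:rec}
Let $F$ have $q\ge2$ support points. Suppose that $m\tau_0^2\ge\eta$ and $\epsilon\le c\tau_0$. Then w.h.p.\ every within-community distance between rows of $\bar X$ is smaller than every between-community distance, and single linkage with $q$ clusters recovers the communities exactly. For a $1$-active ESRDPG it suffices that $m\le cn/\log n$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

For comparison, the centroids in Example~\ref{ex:sbm} with $k=1$ are at distance of order $m^{-1/4}$. The sufficient condition that Draves and Sussman derive from \eqref{eq:DS} then requires $m=o(n^{2/7})$.

\section{Discussion}\label{sec:disc}

When a latent dimension is present in only one layer, three scales of $m$ matter. Near $\sqrt{n\log n}$ the second bias overtakes the random error. Near $n^{4/5}$ it stops vanishing. Near $n$ it changes the leading order of the embedding, and a phase transition can occur.

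Our results, like \eqref{eq:DS}, concern dense graphs and fixed $d$. The row-wise argument would lose a power of the edge density in a sparse model. We do not prove a central limit theorem around $L_v$ for growing $m$, and we do not treat $\alpha=\alpha_c$. Finally, Theorem~\ref{thm:low} is a lower bound for the omnibus embedding only. It would be useful to know whether a correction in the spirit of Lei and Lin (2023) can remove the second bias from the embedding itself.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arroyo, J., Athreya, A., Cape, J., Chen, G., Priebe, C. E. and Vogelstein, J. T. (2021). Inference for multiple heterogeneous networks with a common invariant subspace. \emph{J. Mach. Learn. Res.} 22.
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33.
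\item Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227.
\item Cape, J., Tang, M. and Priebe, C. E. (2019). The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. \emph{Ann. Statist.} 47.
\item de Arruda, G. F., Cozzo, E., Rodrigues, F. A. and Moreno, Y. (2018). A polynomial eigenvalue approach for multiplex networks. arXiv:1807.05588.
\item Draves, B. and Sussman, D. L. (2020). Bias-variance tradeoffs in joint spectral embeddings. arXiv:2005.02511.
\item Jones, A. and Rubin-Delanchy, P. (2020). The multilayer random dot product graph. arXiv:2007.10455.
\item Kato, T. (1966). \emph{Perturbation Theory for Linear Operators}. Springer.
\item Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. \emph{J. Amer. Statist. Assoc.} 118.
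\item Levin, K., Athreya, A., Tang, M., Lyzinski, V., Park, Y. and Priebe, C. E. (2017). A central limit theorem for an omnibus embedding of multiple random graphs and implications for multiscale network inference. arXiv:1705.09355.
\item Liu, F., Wang, K. and Wang, W. (2026). Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.
\item Pantazis, K., Athreya, A., Arroyo, J., Frost, W. N., Hill, E. S. and Lyzinski, V. (2022). The importance of being correlated: implications of dependence in joint spectral inference across multiple networks. \emph{J. Mach. Learn. Res.} 23.
\item Qi, T., Andersson, V., Viechnicki, P. and Lyzinski, V. (2025). Asymptotically perfect seeded graph matching without edge correlation (and applications to inference). arXiv:2506.02825.
\item Tisseur, F. and Meerbergen, K. (2001). The quadratic eigenvalue problem. \emph{SIAM Rev.} 43.
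\item Tretter, C. (2008). \emph{Spectral Theory of Block Operator Matrices and Applications}. Imperial College Press.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Xie, F. (2024). Bias-corrected joint spectral embedding for multilayer networks with invariant subspace: entrywise eigenvector perturbation and inference. arXiv:2406.07849.
\item Young, S. J. and Scheinerman, E. R. (2007). Random dot product graph models for social networks. In \emph{Algorithms and Models for the Web-Graph}. Springer.
\item Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Ann. Statist.} 50.
\end{list}}

\appendix

\section{Analysis Layout}\label{app:layout}

We do not compare $\tilde A$ with its expectation, because their difference can be as large as the weakest signal. Instead, given bounded self-adjoint operators $K$ and $V\succeq0$, we study
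\[
Q(t)=t^2-2tK-V,\qquad \cM=\begin{pmatrix}2K&V^{1/2}\\V^{1/2}&0\end{pmatrix}.
\]
We call the upper half of a unit eigenvector of $\cM$ a \emph{mode}. We write $\nu(t)$ for the dimension of the spectral subspace of $\cM$ for $(t,\infty)$.

Fix $w\in\{0,v\}$. Let $\Phi=X/\sqrt n$, and let $\Phi_F:\R^d\to L^2(F)$ send $b$ to the function $x\mapsto x^\top b$. Both have norm at most one. We use three pairs $(K,V)$, and decorate $Q$, $\cM$ and $\nu$ to match:
\begin{align*}
\hat K&=\bar A/n,&\hat V&=n^{-2}\avg(A^{(g)}-\bar A)^2,\\
K_n&=\Phi\bar C\Phi^\top,&V_n&=\Phi\Omega\Phi^\top+\diag(w(X_i))/n,\\
K_F&=\Phi_F\bar C\Phi_F^*,&V_F&=\Phi_F\Omega\Phi_F^*+w/n .
\end{align*}
The argument has three parts.
\begin{enumerate}
\item The modes of the first pair give $\hat L$ exactly, and those of the third give $L_w$.
\item The difference $\hat V-V_n$ is small relative to $|t|^2+V_n$. Contour integration then compares the modes with no loss from the condition number. This is the method of relatively bounded forms (Kato, 1966).
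\item The eigenvector equation turns these estimates into row-wise bounds, as is usual in two-to-infinity analysis (Cape, Tang and Priebe, 2019).
\end{enumerate}
We also use the notation
\begin{gather*}
\kappa=m^{-1/2}+n^{-1/2},\qquad E^{(g)}=A^{(g)}-XC^{(g)}X^\top,\qquad \bar E=\avg E^{(g)},\qquad \Theta_s=(s^2+V_n)^{1/2},\\
D=\diag\big((v-w)(X_i)\big)/n,\qquad \cE=\hat V-V_n-D,\\
\Gamma_F=(t^2-w/n)^{-1},\qquad \Gamma_n=\big(t^2-\diag(w(X_i))/n\big)^{-1},\qquad G_n=\Phi^\top\Gamma_n\Phi,\\
H=(I-BG)^{-1}B,\qquad H_n=(I-BG_n)^{-1}B .
\end{gather*}
The argument $t$ may be complex and is often omitted. Note that $G=\Phi_F^*\Gamma_F\Phi_F$, and that $D=0$ when $w=v$.

For $\delta\in(0,1)$, we call $t\in\mathbb C$ \emph{$\delta$-regular} if
\[
\re t>0,\qquad \re(t^2)\ge w_{\max}/n+\delta|t|^2,\qquad |t|\ge\delta\kappa,\qquad |t-t_j|\ge\delta|t|\ \text{ for every root }t_j .
\]
In statements about such points, constants may also depend on $\delta$.

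Besides Hoeffding's inequality, we use two published bounds for symmetric $n\times n$ random matrices.
\begin{itemize}
\item[(V)] If the entries of $N$ on and above the diagonal are independent and centered, with sub-Gaussian norm at most $\sigma$, then $\|N\|\lesssim\sigma(\sqrt n+u)$ with probability at least $1-4e^{-u^2}$ (Vershynin, 2018, Corollary 4.4.8).
\item[(T)] If $Y_1,\dots,Y_m$ are independent and centered with $\|Y_g\|\le M$, then $\|\sum_gY_g\|\le u$ with probability at least $1-2n\exp(-u^2/(8mM^2))$ (Tropp, 2012, Theorem 1.3).
\end{itemize}

\section{First Moment}\label{app:first}

We start with the spectral structure of the three pairs. The first lemma collects standard facts about block operators; see Tretter (2008).

\begin{lemma}\label{lem:lin}
Let the columns of $U$ be the modes of finitely many orthonormal eigenvectors of $\cM$ with positive eigenvalues. Let the diagonal matrix $T$ hold those eigenvalues.

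(a) The eigenspace of $\cM$ at $t\ne0$ is $\{(u,V^{1/2}u/t):Q(t)u=0\}$. Hence
\begin{equation}\label{eq:mode}
UT^2=2KUT+VU,\qquad U^*U+T^{-1}U^*VUT^{-1}=I .
\end{equation}

(b) For $t>0$, $\nu(t)$ is the largest dimension of a subspace on which $Q(t)$ is negative definite.

(c) For $t\neq0$, $t-\cM$ is invertible if and only if $Q(t)$ is. The upper left block of $(t-\cM)^{-1}$ is then $tQ(t)^{-1}$. If the distance from $t$ to the spectrum of $\cM$ is $\gtrsim|t|$, then
\[
\big\|(|t|^2+V)^{1/2}Q(t)^{-1}(|t|^2+V)^{1/2}\big\|\lesssim1 .
\]

(d) If $K\succeq0$, then $U^*U\succeq I/2$.
\end{lemma}

\begin{proof}
Part (a) is a direct calculation. The Schur complement of the lower right block of $t-\cM$ is $Q(t)/t$. For $t>0$ this makes $t-\cM$ congruent to $\diag(Q(t)/t,t)$, which gives (b). It also gives
\[
(t-\cM)^{-1}=\begin{pmatrix}tQ^{-1}&Q^{-1}V^{1/2}\\V^{1/2}Q^{-1}&t^{-1}(I+V^{1/2}Q^{-1}V^{1/2})\end{pmatrix}.
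\]
If each block is $O(1/|t|)$, then $(|t|+V^{1/2})Q^{-1}(|t|+V^{1/2})=O(1)$, and (c) follows.

For (d), let $\mathcal J=\diag(I,-I)$, so that $\mathcal J\cM+\cM\mathcal J=\diag(4K,0)$. Compressing this identity to the eigenvectors gives $NT+TN=4U^*KU$, where $N=2U^*U-I$. Thus $N=4\int_0^\infty e^{-sT}U^*KUe^{-sT}\,ds\succeq0$.
\end{proof}

Suppose a contour in the right half-plane avoids the spectrum, and the eigenvectors behind $U$ span the spectral subspace that it encloses. Then (c) gives
\begin{equation}\label{eq:riesz}
UT^aU^*=\frac1{2\pi\mathrm i}\oint t^{a+1}Q(t)^{-1}\,dt,\qquad a=0,1.
\end{equation}

\begin{lemma}\label{lem:omni}
The matrices $2\tilde A/(nm)$ and $\hat\cM$ have the same nonzero eigenvalues, with multiplicity. If the $d$ largest are positive, then for a corresponding choice of $\hat U$ and $\hat T$ as in Lemma~\ref{lem:lin},
\begin{equation}\label{eq:exact}
\hat X^{(g)}=\sqrt{n/2}\,\Big(\hat U\hat T^{1/2}+n^{-1}(A^{(g)}-\bar A)\hat U\hat T^{-1/2}\Big).
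\end{equation}
\end{lemma}

\begin{proof}
Put $a_g=A^{(g)}/n$. Let $z\in\R^{nm}$ have blocks $z_g$ with average $\bar z$. The eigenvector equation at $t\ne0$ reads $tz_g=a_g\bar z+\avg(a_gz_g)$. Separating it into its centered part and its average gives the equivalent system
\[
t(z_g-\bar z)=(a_g-\hat K)\bar z,\qquad t\bar z=2\hat K\bar z+\avg\big[(a_g-\hat K)(z_g-\bar z)\big].
\]
Given the first equation, the second says that $\hat Q(t)\bar z=0$. So the eigenspace consists of the vectors with blocks $z_g=m^{-1/2}(u+(a_g-\hat K)u/t)$, where $u\in\ker\hat Q(t)$. For these, $\|z\|^2=\|u\|^2+u^\top\hat Vu/t^2$. By Lemma~\ref{lem:lin}(a), the eigenspaces of the two matrices correspond isometrically. Multiplying $z$ by $\sqrt{nmt/2}$ gives \eqref{eq:exact}.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $\re(t^2)>w_{\max}/n$. Then $\ker Q_F=\Gamma_F\Phi_F\ker(I-BG)$. If $I-BG$ is invertible, then
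\begin{equation}\label{eq:wood}
Q_F^{-1}=\Gamma_F+\Gamma_F\Phi_FH\Phi_F^*\Gamma_F .
\end{equation}
If $t>0$, then $\nu_F(t)$ is the number of eigenvalues of $BG$ exceeding one. The same statements hold for $Q_n$, with $\Gamma_n,\Phi,G_n,H_n,\nu_n$.
\end{lemma}

\begin{proof}
We have $Q_F=\Gamma_F^{-1}-\Phi_FB\Phi_F^*$. This gives the kernel, and \eqref{eq:wood} follows by multiplication. For $t>0$, $Q_F$ is congruent to $I-\Gamma_F^{1/2}\Phi_FB\Phi_F^*\Gamma_F^{1/2}$. The subtracted operator has the same nonzero eigenvalues as $BG$, so Lemma~\ref{lem:lin}(b) gives the count. The proof for $Q_n$ is identical.
\end{proof}

The map $\Gamma_F\Phi_F$ is injective. Hence the spectrum of $\cM_F$ above $\sqrt{w_{\max}/n}$ consists of the roots, with their multiplicities, and there are at most $d$ of them. Condition \eqref{eq:norm} says exactly that the $f_j$ are the modes of orthonormal eigenvectors. Also $t_1\le\|\cM_F\|\lesssim1$.

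\begin{proof}[Proof of Lemma~\ref{lem:center}]
(a) If $z^\top(\bar C+\Omega)z=0$, then $\bar Cz=0$ and $(C^{(g)}-\bar C)z=0$ for all $g$. So $C_mz=0$ and $z=0$. For small $t>0$ we therefore have $B(t)\succeq t(\bar C+\Omega)\succ t^2\Delta^{-1}=G(t)^{-1}$, and $\nu_F(t)=d$. Linearity is immediate from the definition.

(b) Let $\sqrt{v_{\max}/n}<t<\tau_0$. Lemma~\ref{lem:rank} with $w=0$ gives $B(t)\succ t^2\Delta^{-1}$. For $w=v$ we have $t^2\Delta^{-1}\succeq G(t)^{-1}$, so again $\nu_F(t)=d$.

(c) All the matrices are diagonal, and $\Omega=\Delta(C_m-\bar C^2)$. Fix a coordinate $j$, and put $a=\bar C_{jj}$ and $\gamma=(C_{m,w})_{jj}^{1/2}$. The root equation becomes $(t-\Delta_{jj}a)^2=\Delta_{jj}^2\gamma^2$. Its positive solution is $t=\Delta_{jj}(a+\gamma)$, and this is a root because $t^2-w/n=\Delta_{jj}B_{jj}(t)>0$. The mode is $\beta x_j$, where \eqref{eq:norm} gives $\beta^2=(a+\gamma)/(2\gamma\Delta_{jj})$. The corresponding coordinate of $\psi_w^{(g)}$ is
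\[
\frac{a+\gamma}{2\sqrt\gamma}\Big(1+\frac{C^{(g)}_{jj}-a}{a+\gamma}\Big)x_j=\frac{C_{jj}^{(g)}+\gamma}{2\sqrt\gamma}\,x_j .\qedhere
\]
\end{proof}

The next lemma contains the concentration estimates.

\begin{lemma}\label{lem:conc}
Let $\epsilon\le1$ and fix $\delta$. Let $Y\in\R^{n\times d}$ be a function of $X$ with $\|Y\|\le1$. With probability $1-O((nm)^{-10})$:

(a) $\max_g\|E^{(g)}\|\lesssim\sqrt n$ and $\|\hat K-K_n\|\lesssim\kappa/\sqrt n$;

(b) $\max_g\|E^{(g)}Y\|_{2,\infty}\lesssim\epsilon\sqrt n$;

(c) $\|G_n(t)-G(t)\|\lesssim\epsilon/|t|^2$ for all $\delta$-regular $t$;

(d) $\|\Theta_s^{-1}\cE\Theta_s^{-1}\|\lesssim\epsilon$ and $\|\cE\Theta_s^{-1}\|_{2,\infty}\lesssim\epsilon/\sqrt n$ for all $s\ge\delta\kappa$.
\end{lemma}

\begin{proof}
Write $E^{(g)}=N_g-J_g$, where $N_g=A^{(g)}-\E[A^{(g)}\mid X]$ and $J_g$ is diagonal with entries in $[0,1]$. Note that $1\le\log nm\le n$.

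(a) Given $X$, apply (V) with $u^2=12n$ to each $N_g$ and to $\avg N_g$. The entries of the latter have sub-Gaussian norm $O(m^{-1/2})$. Then use $\hat K-K_n=\bar E/n$.

(b) Given $X$, apply Hoeffding's inequality to each of the $nmd$ entries of the matrices $N_gY$. Also $\|J_gY\|\le1$.

(c) Put $z=1/(nt^2)$. It lies in the disc where $|z|\le\delta^{-2}$ and $|z|w_{\max}\le1-\delta$. The matrix $t^2G_n$ is the average of the i.i.d.\ matrices $X_iX_i^\top/(1-zw(X_i))$. On this disc they are uniformly bounded and uniformly Lipschitz in $z$. Apply Hoeffding's inequality on a $1/n$-net, which has $O(n^2)$ points.

(d) Since $\ker\Omega\subseteq\ker(C^{(g)}-\bar C)$, we can write $C^{(g)}-\bar C=\Omega^{1/2}O_g$, with the columns of $O_g$ in the range of $\Omega$. Then $\avg O_g\Delta O_g^\top$ is the projection onto that range, so $\avg\|O_g\|_F^2\lesssim1$. Put $\Psi=\Phi\Omega^{1/2}$. We have
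\[
n^{-1}(A^{(g)}-\bar A)=\Psi O_g\Phi^\top+n^{-1}(E^{(g)}-\bar E),
\]
and the first summand is symmetric with average zero. Squaring and averaging gives
\begin{equation}\label{eq:E}
\cE=\Psi\Xi\Psi^\top+Z\Psi^\top+\Psi Z^\top+\Upsilon,
\end{equation}
where
\begin{gather*}
\Xi=\avg\big[O_g(\Phi^\top\Phi-\Delta)O_g^\top\big],\qquad Z=n^{-1}\avg\big[E^{(g)}\Phi O_g^\top\big],\\
\Upsilon=n^{-2}\big(\avg(E^{(g)})^2-\bar E^2\big)-\diag(v(X_i))/n .
\end{gather*}
We claim that
\begin{equation}\label{eq:three}
\|\Xi\|\lesssim\epsilon,\qquad\|Z\|_{2,\infty}\lesssim\epsilon\kappa/\sqrt n,\qquad\|\Upsilon\|\lesssim\epsilon\kappa/\sqrt n .
\end{equation}

The first bound is Hoeffding's inequality for $\Phi^\top\Phi$. For the second, condition on $X$. Each entry of $\avg N_g\Phi O_g^\top$ is a linear combination of independent, centered, bounded variables, and the squared coefficients sum to $O(1/m)$. So all entries are $O(\sqrt{\log(nm)/m})$. The rows of $\avg J_g\Phi O_g^\top$ are $O(n^{-1/2})$. This proves the second bound.

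For the third, (a) gives $\|\bar E\|^2\lesssim n\kappa^2$ and $\|(E^{(g)})^2-N_g^2\|\lesssim\sqrt n$. Replace $N_g^2$ by zero when the bound on $\|N_g\|$ from (V) fails. This changes its conditional mean by at most $4n^2e^{-12n}\le1$. Applying (T) to the truncated matrices, with $M=O(n)$, yields
\[
\big\|\avg N_g^2-\E[\avg N_g^2\mid X]\big\|\lesssim n\sqrt{\log(nm)/m}+1 .
\]
The conditional mean is diagonal. Its $i$-th entry is $\sum_{j\ne i}\avg[X_i^\top C^{(g)}X_j(1-X_i^\top C^{(g)}X_j)]$, which equals $nv(X_i)+O(n\epsilon)$ by Hoeffding's inequality given $X_i$. After division by $n^2$, each of these errors is $O(\epsilon\kappa/\sqrt n)$. This proves \eqref{eq:three}.

Finally, we have
\[
\|\Psi^\top\Theta_s^{-1}\|\le1,\qquad\|\Theta_s^{-1}\|\lesssim1/\kappa\le\sqrt n,\qquad\|\Psi\|_{2,\infty}\lesssim n^{-1/2},\qquad\|Z\|\le\sqrt n\|Z\|_{2,\infty}\lesssim\epsilon\kappa .
\]
Applying these bounds and \eqref{eq:three} to each term of \eqref{eq:E} gives both parts of (d).
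\end{proof}

\begin{lemma}\label{lem:res}
Assume the conclusions of Lemma~\ref{lem:conc} with $\delta/2$. Let $t$ be $\delta$-regular with $\rho(t):=\epsilon+\|D\|/|t|^2\le c$. Then $Q_F(t)$, $Q_n(t)$ and $\hat Q(t)$ are invertible, and:

(a) $\|H\|\lesssim|t|^2$ and $\|H_n-H\|\lesssim\epsilon|t|^2$;

(b) $\|\Theta_{|t|}(\hat Q^{-1}-Q_n^{-1})\Theta_{|t|}\|\lesssim\rho(t)$;

(c) if $t$ is real, then $\hat\nu(t)=\nu_n(t)=\nu_F(t)$.
\end{lemma}

\begin{proof}
(a) Regularity gives $\re t-\sqrt{w_{\max}/n}\ge\delta|t|/2$. So $t$ is at distance at least $\delta|t|/2$ from the spectrum of $\cM_F$, and $\|Q_F^{-1}\|\lesssim|t|^{-2}$. By Lemma~\ref{lem:rank}, $I-BG$ is invertible. The modulus and the real part of $(t^2-w(x)/n)^{-1}$ are both $\asymp|t|^{-2}$. Hence $\|G\|\lesssim|t|^{-2}$ and $\|G^{-1}\|\lesssim|t|^2$. By \eqref{eq:wood}, $GHG=\Phi_F^*Q_F^{-1}\Phi_F-G$, so $\|H\|\lesssim|t|^2$.

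For $u\in[0,1]$ we have
\begin{equation}\label{eq:path}
I-B\big(G+u(G_n-G)\big)=(I-BG)\big(I-uH(G_n-G)\big).
\end{equation}
This matrix is invertible, because $\|H(G_n-G)\|\lesssim\epsilon$. Taking $u=1$ gives $H_n=(I-H(G_n-G))^{-1}H$. This proves (a) and shows that $Q_n(t)$ is invertible.

(b) The same argument applies at all $\delta/2$-regular points. These include a disc of radius $c|t|$ about $t$, so this disc avoids the spectrum of $\cM_n$. With $\Theta=\Theta_{|t|}$, Lemma~\ref{lem:lin}(c) gives $\|\Theta Q_n^{-1}\Theta\|\lesssim1$. On the other hand, $Q_n-\hat Q=2t(\hat K-K_n)+\cE+D$. So Lemma~\ref{lem:conc}(a,d) gives $\|\Theta^{-1}(\hat Q-Q_n)\Theta^{-1}\|\lesssim\rho(t)$. A Neumann series now proves (b). It also shows that $Q_n+u(\hat Q-Q_n)$ is invertible for all $u\in[0,1]$.

(c) For real $t$, the inertia is constant along this last path, so $\hat\nu(t)=\nu_n(t)$. By \eqref{eq:path}, no eigenvalue of $B(G+u(G_n-G))$ crosses one. These eigenvalues are real, so Lemma~\ref{lem:rank} gives $\nu_n(t)=\nu_F(t)$.
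\end{proof}

We can now prove the upper bounds. The proof uses an elementary alignment result, Lemma~\ref{lem:align}, which follows it.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:lin}]
For Theorem~\ref{thm:main} take $w=v$ and $\rho=\epsilon$. For Theorem~\ref{thm:lin} take $w=0$ and $\rho=\epsilon+1/(n\tau_0^2)$. In both cases
\[
n\tau_w^2\ge w_{\max}+\eta,\qquad\tau_w\gtrsim\kappa,\qquad\|D\|\le\rho\tau_w^2,\qquad\rho\le c .
\]
We must find an orthogonal $W$ with $\|\hat LW-L_w\|_{2,\infty}\lesssim\rho\tau_w^{-1/2}$. We work on the event of Lemma~\ref{lem:conc}, where $Y$ holds the modes of the $d$ largest eigenvalues of $\cM_n$.

\emph{Step 1: contours.} Split $[d]$ into consecutive groups, cutting between $j$ and $j+1$ whenever $t_j>2t_{j+1}$. Fix a group $\cI$, with smallest root $s$ and largest root $s'\le2^ds$. Consider the rectangle
\[
(1-\eta/4)s\le\re t\le(1+\eta/4)s',\qquad|\operatorname{Im}t|\le\eta s/4 .
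\]
On it, $|t|\asymp s$ and $\re(t^2)\ge(1-\eta/2)s^2$. Since $w_{\max}\le1/4$, we also have
\begin{equation}\label{eq:edge}
w_{\max}/n\le s^2/(1+4\eta)\le(1-4\eta/5)s^2 .
\end{equation}
So $\Gamma_F$ and $\Gamma_n$ are holomorphic on the rectangle, with norms $O(s^{-2})$. Its boundary is at distance at least $\eta s/4$ from every root. The boundary is therefore $\delta$-regular for some $\delta=\delta(\eta,d)$, and $\rho(t)\lesssim\rho$ there.

Apply Lemma~\ref{lem:res}(c) at the two real boundary points. For each of $\hat\cM$, $\cM_n$ and $\cM_F$, the rectangle contains exactly the eigenvalues whose ranks lie in $\cI$. In particular, these eigenvalues are positive.

From now on we keep only the columns indexed by $\cI$. Let $(\hat U,\hat T)$ and $(U_n,T_n)$ be the modes and eigenvalues of $\hat\cM$ and $\cM_n$. Let $T=\diag(t_j)$, let $U$ have entries $f_j(X_i)/\sqrt n$, and let $\mu$ have columns $\mu_j$. By Lemma~\ref{lem:lin}(d), $U_n^\top U_n\succeq I/2$. Define
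\begin{align*}
X_n^{(g)}&=\sqrt{n/2}\,\big(U_nT_n^{1/2}+\Phi(C^{(g)}-\bar C)\Phi^\top U_nT_n^{-1/2}\big),\\
X_F^{(g)}&=\sqrt{n/2}\,\big(UT^{1/2}+\Phi(C^{(g)}-\bar C)\mu T^{-1/2}\big).
\end{align*}
The second matrix consists of the columns $\cI$ of the $g$-th block of $L_w$.

\emph{Step 2: comparing $X_n^{(g)}$ with $X_F^{(g)}$.} We have $1\ge\E f_j^2\ge b_j^\top\Delta b_j/t_j^4$. Together with \eqref{eq:edge}, this gives
\begin{equation}\label{eq:bounded}
\|b_j\|\lesssim t_j^2,\qquad\sup_{\mathcal X}|f_j|\lesssim1 .
\end{equation}
By Hoeffding's inequality, with probability $1-O((nm)^{-10})$,
\[
\Phi^\top U=\mu+O(\epsilon),\qquad U^\top U=(\E[f_jf_l])_{j,l\in\cI}+O(\epsilon).
\]
By \eqref{eq:mode} and Lemma~\ref{lem:lin}(d), the singular values of $U$ then lie in $[1/2,2]$.

Insert \eqref{eq:wood} into \eqref{eq:riesz}, integrating over the boundary of the rectangle. The term $\Gamma_F$ integrates to zero, so for $a=0,1$,
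\[
\sum_{j\in\cI}t_j^af_j(x)f_j(y)=\frac1{2\pi\mathrm i}\oint\frac{t^{a+1}\,x^\top H(t)y}{(t^2-w(x)/n)(t^2-w(y)/n)}\,dt .
\]
This holds almost everywhere, and hence on all of $\mathcal X^2$ by continuity. At $(x,y)=(X_i,X_{i'})$, the same integral with $H_n$ in place of $H$ equals $n(U_nT_n^aU_n^\top)_{ii'}$. Lemma~\ref{lem:res}(a) therefore gives
\begin{equation}\label{eq:entry}
\max_{i,i'}\big|(U_nT_n^aU_n^\top-UT^aU^\top)_{ii'}\big|\lesssim\epsilon s^a/n .
\end{equation}
Apply Lemma~\ref{lem:align} to $(U,T/s)$ and $(U_n,T_n/s)$. It gives an orthogonal $W_1$ such that $U'=U_nW_1$ satisfies
\begin{equation}\label{eq:W1}
\|U'-U\|\lesssim\epsilon,\qquad\|W_1^\top T_n^{\pm1/2}W_1-T^{\pm1/2}\|\lesssim\epsilon s^{\pm1/2} .
\end{equation}
Next,
\[
(U'-U)U'^\top=(U_nU_n^\top-UU^\top)-U(U'-U)^\top .
\]
By \eqref{eq:bounded}--\eqref{eq:W1}, the rows on the right are $O(\epsilon/\sqrt n)$. Since $U'^\top U'\succeq I/2$, we obtain $\|U'-U\|_{2,\infty}\lesssim\epsilon/\sqrt n$, and hence $\|U_n\|_{2,\infty}\lesssim n^{-1/2}$. We also have $\Phi^\top U'=\mu+O(\epsilon)$, $\|\Phi\|_{2,\infty}\le n^{-1/2}$ and $s\lesssim1$. Substituting in the definitions gives
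\begin{equation}\label{eq:step2}
\max_g\|X_n^{(g)}W_1-X_F^{(g)}\|_{2,\infty}\lesssim\epsilon s^{-1/2} .
\end{equation}

\emph{Step 3: comparing $\hat X^{(g)}$ with $X_n^{(g)}$.} Put $\Theta=\Theta_s$. Since $|t|\asymp s$ on the contour, \eqref{eq:riesz} and Lemma~\ref{lem:res}(b) give
\[
\big\|\Theta(\hat U\hat T^a\hat U^\top-U_nT_n^aU_n^\top)\Theta\big\|\lesssim\rho s^{a+2},\qquad a=0,1 .
\]
The singular values of $\Theta U_n/s$ are at least $1/\sqrt2$. They are $O(1)$, because $\|V_n^{1/2}U_nT_n^{-1}\|\le1$ by \eqref{eq:mode}. Apply Lemma~\ref{lem:align} to $(\Theta U_n/s,T_n/s)$ and $(\Theta\hat U/s,\hat T/s)$. It gives an orthogonal $W_2$ such that $R_a=\hat U\hat T^aW_2-U_nT_n^a$ satisfies
\begin{equation}\label{eq:Ra}
s\|R_a\|\le\|\Theta R_a\|\lesssim\rho s^{a+1},\qquad|a|\le2 .
\end{equation}
Multiply the first identity in \eqref{eq:mode} by $T^{-3/2}$, for each of the two pairs, and subtract:
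\[
R_{1/2}=2\hat KR_{-1/2}+2n^{-1}\bar EU_nT_n^{-1/2}+\hat VR_{-3/2}+(\cE+D)U_nT_n^{-3/2} .
\]
Each of the four terms has rows of norm $O(\rho/\sqrt{ns})$, for the following reasons.
\begin{itemize}
\item For the first, use $\|\hat K\|_{2,\infty}\le n^{-1/2}$ and \eqref{eq:Ra}.
\item For the second, use Lemma~\ref{lem:conc}(b).
\item For the third, $\|\hat V^{1/2}\|_{2,\infty}^2=\max_i\hat V_{ii}\le1/n$. Lemma~\ref{lem:conc}(d) and $\|D\|\le\rho s^2$ give $\hat V\preceq2\Theta^2$. So $\|\hat V^{1/2}R_{-3/2}\|\lesssim\rho s^{-1/2}$ by \eqref{eq:Ra}.
\item For the fourth, $\|\cE U_n\|_{2,\infty}\le\|\cE\Theta^{-1}\|_{2,\infty}\|\Theta U_n\|\lesssim\epsilon s/\sqrt n$. As $D$ is diagonal, $\|DU_n\|_{2,\infty}\lesssim\rho s^2/\sqrt n\lesssim\rho s/\sqrt n$.
\end{itemize}
By \eqref{eq:exact},
\[
\hat X^{(g)}W_2-X_n^{(g)}=\sqrt{n/2}\,\Big(R_{1/2}+n^{-1}(A^{(g)}-\bar A)R_{-1/2}+n^{-1}(E^{(g)}-\bar E)U_nT_n^{-1/2}\Big).
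\]
The last two terms in the parentheses are bounded like the first two terms above. So the rows of the left side are $O(\rho s^{-1/2})$, uniformly in $g$.

Combine this with \eqref{eq:step2}, and let $W$ be the direct sum of the matrices $W_2W_1$ over the groups. There are at most $d$ groups, and each has $s\ge\tau_w$. This gives the required bound. The total failure probability is $O((nm)^{-10})$, which is at most $(nm)^{-2}$ because $\epsilon\le c$ forces $n$ to be large.
\end{proof}

\begin{lemma}\label{lem:align}
Let $Y,Y'\in\R^{n\times r}$ with $r\le d$, and let $T,T'$ be positive diagonal matrices. Suppose that all $r$ singular values of each of $Y$, $T$ and $T'$ are $\asymp1$. Suppose also that $\|Y'T'^aY'^\top-YT^aY^\top\|\lesssim\rho\le c$ for $a=0,1$. Then some orthogonal $W$ satisfies
\[
\|Y'W-Y\|\lesssim\rho,\qquad\|W^\top T'^aW-T^a\|\lesssim\rho\quad\text{for }|a|\le2 .
\]
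\end{lemma}

\begin{proof}
The hypothesis with $a=0$ gives $\|Y'\|\lesssim1$. Let $M=Y'^\top Y(Y^\top Y)^{-1}$. The hypotheses give
\[
M^\top M=I+O(\rho),\qquad Y'M=Y+O(\rho),\qquad M^\top T'M=T+O(\rho).
\]
The orthogonal polar factor $W$ of $M$ satisfies $W=M+O(\rho)$. This proves the first bound and the case $a=1$. The other powers follow, because a Lipschitz function on an interval acts as a Lipschitz map, in Frobenius norm, on symmetric matrices with spectrum in that interval.
\end{proof}

\section{Sharpness and the Phase Transition}\label{app:sharp}

Here $w=v$. We write $\hat t_1\ge\hat t_2\ge\cdots$ for the eigenvalues of $\hat\cM$, and $\hat u_j$ for the corresponding modes.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $p=k/m\le1/3$, and let $\mathcal R$ be the minimum in the statement. In this model
\[
\Delta=\diag(1/2,1/4),\qquad\bar C=C_m=\diag(1,p),\qquad v\equiv1/4-p/16 .
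\]
Fix $\eta_0=\min\{\eta,20^{-4}\}$. By passing to subsequences, we may assume that one of the two cases below holds for all $n$. All random assertions hold with probability tending to one.

\emph{Case 1: $np\ge\eta_0$.} Then $m\le n^2/\eta_0$, so $\epsilon\asymp\sqrt{\log n/n}$. By Lemma~\ref{lem:center}(c),
\[
t_1\ge1,\qquad t_2=\tfrac14\big(p+\sqrt{p+16v/n}\big)\asymp\sqrt p .
\]
Moreover $nt_2^2\ge v+\eta_0/16$ and $mt_2^2\ge1/16$, so Theorem~\ref{thm:main} applies.

We first bound the random error from below. For large $n$ we have $t_2<1/4$, so $\{2\}$ is a group in the proof of that theorem. By \eqref{eq:W1} and \eqref{eq:Ra}, after a choice of sign,
\[
\hat t_2\asymp\sqrt p,\qquad\|\hat u_2-u\|\lesssim\epsilon,\qquad u_i=f_2(X_i)/\sqrt n=\pm\beta/\sqrt n,
\]
where $\beta^2=\E f_2^2\ge1/2$. The last two layers are Erd\H{o}s--R\'enyi, and their blocks in $L_S$ agree. With $\Lambda=A^{(m)}-A^{(m-1)}$, equation \eqref{eq:exact} gives
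\[
2\mathcal R\ge\|\hat X^{(m)}-\hat X^{(m-1)}\|_{2,\infty}\ge\frac{\|\Lambda\hat u_2\|_\infty}{\sqrt{2n\hat t_2}} .
\]
Condition on $X$ and on the entries $\Lambda_{ij}$ with $i,j\le n/2$. For $i\le n/2$, the sums $\sum_{j>n/2}\Lambda_{ij}u_j$ are independent and symmetric. Each is $\beta/(2\sqrt n)$ times a sum of $2\lceil n/2\rceil$ independent fair signs. By Stirling's formula, such a sum of signs exceeds $\frac12\sqrt{n\log n}$ with probability $n^{-1/8+o(1)}$. The events $|(\Lambda u)_i|\ge\sqrt{\log n}/6$, for $i\le n/2$, are thus conditionally independent, each with probability at least $n^{-1/2}$. At least $\sqrt n/4$ of them occur.

By Lemma~\ref{lem:conc}(a), $\|\Lambda(\hat u_2-u)\|^2\lesssim n\epsilon^2\lesssim\log n$. So only $O(1)$ coordinates of $\Lambda(\hat u_2-u)$ exceed $\sqrt{\log n}/12$ in modulus. Hence $\|\Lambda\hat u_2\|_\infty\ge\sqrt{\log n}/12$, and
\begin{equation}\label{eq:low1}
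\mathcal R\gtrsim p^{-1/4}\epsilon .
\end{equation}
The last two blocks of $L_v$ also agree, so the same argument proves the final assertion of the theorem.

We now bound the bias from below. Let $\chi(y)=(y^{-1/2}+2+y^{1/2})/4$. By Lemma~\ref{lem:center}(c), the rows in the first blocks of $L_S$ and $L_v$ have squared norms
\[
\tfrac12\chi(1)+\tfrac14\chi(p)\qquad\text{and}\qquad\tfrac12\chi(1+4v/n)+\tfrac14\chi(p+16v/n).
\]
Since $\chi'(y)=-(1-y)y^{-3/2}/8$ and $1/n\lesssim p\le1/3$, the first exceeds the second by at least a constant multiple of $p^{-3/2}/n$. Both norms are $O(p^{-1/4})$, so the norms differ by $\gtrsim p^{-5/4}/n$. Row norms do not depend on $W$, so Theorem~\ref{thm:main} gives $p^{-5/4}/n\lesssim\mathcal R+p^{-1/4}\epsilon$. With \eqref{eq:low1}, this completes Case 1.

\emph{Case 2: $np<\eta_0$.} Now $p\to0$ and $m\to\infty$. For $i,i'\in\{1,2\}$,
\[
n\hat V_{ii'}=\frac1n\sum_j\Big(\avg\big[A^{(g)}_{ij}A^{(g)}_{i'j}\big]-\bar A_{ij}\bar A_{i'j}\Big).
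\]
Each summand is bounded. For $j>2$ it is within $O(p+m^{-1/2})$ of $\mathbf 1\{i=i'\}/4$ in $L^1$. At $t=1/(3\sqrt n)$, the leading $2\times2$ block of $n\hat Q(t)=nt^2-2t\bar A-n\hat V$ therefore tends to $(1/9-1/4)I$. By Lemma~\ref{lem:lin}(b), $\hat t_2>t$.

The rows of $\tilde A$ have norm at most $\sqrt{nm}$, and $\hat L=\tilde AU_{\tilde A}S_{\tilde A}^{-1/2}$. Hence
\[
\|\hat L\|_{2,\infty}\le\sqrt{2/\hat t_2}\le\sqrt6\,n^{1/4}\le p^{-1/4}/8 .
\]
The rows in the first block of $L_S$ have norm at least $p^{-1/4}/4$. So $\mathcal R\ge p^{-1/4}/8$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Constants in this proof may depend on $\alpha$. We have $v(x)=v_\infty(x)-\Delta_{22}x_2^2/m$. Since $v\ge0$, it follows that $v_\infty(x)>0$ whenever $x_2\ne0$. In particular $v^*>0$. By symmetry $G$ is diagonal, and
\[
B(t)=\diag\big(2t,\ 2t/m+\Delta_{22}(m-1)/m^2\big).
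\]
Each $B_{jj}G_{jj}$ is strictly decreasing for $t>\sqrt{v_{\max}/n}$. For fixed $t>0$ and fixed $y>v^*$,
\[
(B_{11}G_{11})(t)\to2\Delta_{11}/t,\qquad(B_{22}G_{22})\big(\sqrt{y/n}\big)\to\Delta_{22}h_1(y)/\alpha .
\]
Thus $t_1\to2\Delta_{11}$. If $\alpha<\alpha_c$, there is a second root, and $nt_2^2\to y_\alpha$. If $\alpha>\alpha_c$, then for each $y>v^*$ there is eventually no second root above $\sqrt{y/n}$. In both cases
\begin{equation}\label{eq:denom}
n^{-1}\|XS^{(1)}\|_F^2=(\Delta_{22}+o_P(1))\sqrt m/4 .
\end{equation}

\emph{The case $\alpha<\alpha_c$.} Condition \eqref{eq:cond} holds, because $y_\alpha>v^*\ge v_{\max}$ and $mt_2^2\to\alpha y_\alpha$. The mode $f_2$ is proportional to $x_2/(nt_2^2-v(x))$, and $\mu_2=(0,a)^\top$ with $|a|\le1$. By \eqref{eq:mode},
\[
1=2\E f_2^2-2\mu_2^\top\bar C\mu_2/t_2=2\E f_2^2-2a^2/(mt_2).
\]
So $\E f_2^2\to1/2$, and $a^2\to h_1(y_\alpha)^2/(2h_2(y_\alpha))$.

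By \eqref{eq:bounded}, $\psi_v^{(1)}(x)=(0,\,ax_2/\sqrt{2t_2})^\top+O(1)$. The error in Theorem~\ref{thm:main} is $o(1)$. Hence
\[
n^{-1}\|\hat X^{(1)}\|_F^2=(\Delta_{22}+o_P(1))\,a^2/(2t_2).
\]
Dividing by \eqref{eq:denom} gives the stated limit. It is less than one, because $h_1^2\le\Delta_{22}h_2$ by Cauchy--Schwarz and $\alpha y_\alpha=\Delta_{22}y_\alpha h_1(y_\alpha)>\Delta_{22}^2$.

\emph{The case $\alpha>\alpha_c$.} Fix $0<y'<v^*<y<2v^*$, and put $t=\sqrt{y/n}$. For large $n$, both $t$ and $\Delta_{11}$ are $\delta$-regular for some $\delta>0$ that does not depend on $n$. By Lemma~\ref{lem:res}(c), w.h.p.\ $\hat t_1>\Delta_{11}$ and $\hat t_2<t$.

We claim that $\hat t_2>\sqrt{y'/n}$ with probability tending to one. With such probability, there are two vertices with $v(X_i)>(y'+v^*)/2$. The diagonal entries of $\Theta_\kappa^2$ are $O(1/n)$, so Lemma~\ref{lem:conc}(d) shows that all entries of $n\cE$ are $O(\epsilon)$. Also $nV_n\succeq\diag(v(X_i))$. The principal submatrix of
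\[
n\hat Q\big(\sqrt{y'/n}\big)=y'-2\sqrt{y'/n}\,\bar A-nV_n-n\cE
\]
on these two vertices is therefore negative definite for large $n$. The claim follows from Lemma~\ref{lem:lin}(b).

Let $\phi$ be the second column of $\Phi$. By Lemma~\ref{lem:rank}, Lemma~\ref{lem:conc}(c) and Lemma~\ref{lem:res}(a,b),
\[
t^2\phi^\top\hat Q(t)^{-1}\phi=t^2(G+GHG)_{22}+o_P(1)=\frac{yh_1(y)}{1-\Delta_{22}h_1(y)/\alpha}+o_P(1).
\]
The fraction is at most $M=2v^*\alpha_c/(\Delta_{22}(1-\alpha_c/\alpha))$, which does not depend on $y$. By Lemma~\ref{lem:lin}(c), the left side equals
\[
\sum_{j=1}^{2n}\frac{t}{t-\hat t_j}\,(\phi^\top\hat u_j)^2 .
\]
The first term is $O(t)$, and the others are nonnegative. Hence $(\phi^\top\hat u_2)^2\le(1-\sqrt{y'/y})M+o_P(1)$. Letting $y$ and $y'$ tend to $v^*$ shows that $\phi^\top\hat u_2\to0$ in probability.

Finally, Lemma~\ref{lem:conc}(a) gives $n^{-1}(A^{(1)}-\bar A)=(1-1/m)\phi\phi^\top+O(n^{-1/2})$. We also have $\Delta_{11}<\hat t_1\le2$ and $\hat t_2\asymp n^{-1/2}$. By \eqref{eq:exact},
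\[
n^{-1/2}\|\hat X^{(1)}\|_F\lesssim1+n^{1/4}|\phi^\top\hat u_2|=o_P(m^{1/4}).
\]
Comparison with \eqref{eq:denom} completes the proof.
\end{proof}

\section{Corollaries and Statistical Consequences}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:es}]
By Lemma~\ref{lem:center}(c), $L_0=L_S$ and $\tau_0\ge\lambda_{\min}(\Delta)\,\eta\sqrt{k/m}$. Apply Theorem~\ref{thm:lin} with $\lambda_{\min}(\Delta)^2\eta^2$ in place of $\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rec}]
The hypothesis gives $n\tau_0^2\ge c^{-2}$ and $\epsilon\lesssim c$. By Lemma~\ref{lem:center}(b), $\tau_v\ge\tau_0$ and Theorem~\ref{thm:main} applies. Let $f=(f_1,\dots,f_d)^\top$ and $T=\diag(t_1,\dots,t_d)$ for $w=v$. Averaging over the layers shows that row $i$ of $\bar XW$ is within $O(\epsilon\tau_v^{-1/2})=O(c\sqrt{\tau_v})$ of the centroid $(T/2)^{1/2}f(X_i)$.

Let $M$ have rows $b_j^\top/t_j^2$. By \eqref{eq:bounded}, $f(x)=Mx+O(c^2)$ on $\mathcal X$. Lemma~\ref{lem:lin}(d) gives $\E[ff^\top]\succeq I/2$, so $MM^\top\succeq M\Delta M^\top\succeq I/3$ for small $c$. The centroids of distinct support points are therefore at distance $\gtrsim\sqrt{\tau_v}$. For small $c$, this exceeds four times the row error, which proves the claim about distances. All $q$ communities are nonempty except with probability exponentially small in $n$, so single linkage recovers them.

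In a $1$-active ESRDPG we have $\tau_0\gtrsim m^{-1/2}$, which gives the last assertion.
\end{proof}

\end{document}
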